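# Accelerated gradient-projection algorithms for convex functions given only on the constraint set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gradient-projection algorithm in a Hilbert space for a function that is convex, with an $L$-Lipschitzian gradient, only on the closed convex constraint set. The interpolation inequality behind the known proofs of acceleration by long steps fails for such functions, even if $L$ is enlarged by any fixed factor. Assuming that a minimizer exists, we give explicit step sizes, depending only on $L$ and the number $N$ of steps, for which the objective error and the optimality residual are $O(N^{-p})$, where $p=\log_2(1+\sqrt2)$. By a known lower bound, this order of the objective error is optimal among dimension-free bounds for predetermined steps. A second sequence of step sizes, depending only on $L$, gives objective error $O(n^{-2p/(p+1)})$ at every iterate, together with weak convergence. Both results allow an additional lower semicontinuous convex term, treated by its resolvent.

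*2020 Mathematics Subject Classification.* 90C25, 47J25, 47H05, 65K05.

*Key words and phrases.* Constrained convex minimization, gradient-projection algorithm, silver rate, anytime convergence, Baillon–Haddad theorem.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $f:C\to\mathbb R$ is a convex function whose gradient is $L$-Lipschitzian on $C$, with $L>0$. The gradient-projection algorithm (GPA) for minimizing $f$ starts at $x_0\in C$ and sets

$$x_{n+1}=P_C(x_n-\lambda_n\nabla f(x_n)),\qquad n\ge0. \tag{1.1}$$

It never needs $f$ outside $C$.

Xu [12] analysed (1.1) through averaged mappings, and Ceng, Ansari and Yao [5] combined his analysis with hybrid steepest descent. Jung [9] joined the GPA with the resolvents of a generalized mixed equilibrium problem and of a pseudocontractive mapping. In [9] the function is given only on $C$, and the averagedness of the step is deduced from the Baillon–Haddad theorem [3] for $\lambda_n<2/L$. For a constant step in this range, the objective error after $N$ steps is $O(1/N)$.

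Longer steps do better if $f$ is convex with an $L$-Lipschitzian gradient on the *whole space*. Put

$$\rho=1+\sqrt2,\qquad p=\log_2\rho=1.2715\ldots,\qquad q=\frac{2p}{p+1}=1.1195\ldots.$$

Altschuler and Parrilo [1] obtained the *silver rate* $O(N^{-p})$ for gradient descent. Bok and Altschuler [4] extended it to projected and proximal gradient steps. After the nearly sharp result of Ye and Liu [13], Jeong and Hong [8] proved that predetermined steps cannot improve this order. For unconstrained problems, Zhang, Lee, Du and Chen [15] found a single sequence of steps with error $O(n^{-q})$ at every $n$.

These upper bounds rest on the inequality

$$D(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2. \tag{1.2}$$

Drori [6] showed that (1.2) can fail for a function given only on a convex subset, and asked whether the complexity of minimizing such functions is significantly different. Example 2.3 below shows that no fixed enlargement of $L$ restores (1.2). This leads to the following question.

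*Can the GPA be accelerated under the hypotheses on $f$ made in [9], and is the optimal order the same as for functions on the whole space?*

In this paper we answer both parts affirmatively, with no logarithmic loss. We treat the more general problem

$$\min_{x\in C}F(x),\qquad F=f+\varphi, \tag{1.3}$$

where $\varphi:C\to\mathbb R$ is convex and lower semicontinuous. This is the generalized mixed equilibrium problem of [9] with $\Theta=0$ and $B=\nabla f$. The algorithm is

$$x_{n+1}=K_{\lambda_n}(x_n-\lambda_n\nabla f(x_n)),\qquad K_\lambda x=\arg\min_{y\in C}\Big\{\varphi(y)+\frac{\|y-x\|^2}{2\lambda}\Big\}, \tag{1.4}$$

which is (1.1) when $\varphi=0$. For solvable problems, Theorem 3.1 gives the rate $O(N^{-p})$ for a prescribed $N$, and Theorem 3.3 gives the rate $O(n^{-q})$ at every iterate.

The new device is to follow each long step by a very short one and then double the step repeatedly. The failure of (1.2) then leaves just one error term for each long step. We absorb this term by means of an inequality involving the logarithmic mean.

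## 2. Preliminaries and Lemmas

Our precise hypothesis on $f$ is that $\nabla f:C\to H$ is $L$-Lipschitzian and that $D(y,x)\ge0$ for all $x,y\in C$. Since

$$D(x,y)+D(y,x)=\langle\nabla f(y)-\nabla f(x),y-x\rangle,$$

the function $f$ is differentiable relative to $C$. Integration along segments gives $D(y,x)\le\frac L2\|y-x\|^2$. We put $\varphi=+\infty$ outside $C$ and define

$$\operatorname{res}(x)=\inf\{\|\nabla f(x)+s\|:s\in\partial\varphi(x)\}.$$

Let $V$ be the closed linear span of $C-C$. Replacing $\nabla f$ by $P_V\nabla f$ changes neither $D$, nor the iterates (1.4), nor $\operatorname{res}$. We therefore assume that $\nabla f$ takes its values in $V$.

**Lemma 2.1.** ([10]; see also [11, Theorem 2.5]) *If a differentiable convex function on an open convex subset of a Hilbert space has an $L$-Lipschitzian gradient $g$, then $\|g(y)-g(x)\|^2\le L\langle g(y)-g(x),y-x\rangle$ on that subset.*

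The next lemma replaces (1.2). The idea of accumulating local inequalities along a segment is taken from [6].

**Lemma 2.2.** *For $x,y\in C$ and $a>b>0$,*

$$\|\nabla f(y)-\nabla f(x)\|^2\le L\big(D(x,y)+D(y,x)\big), \tag{2.1}$$

$$\frac{a-b}{\log(a/b)}\|\nabla f(y)-\nabla f(x)\|^2\le L\big(aD(x,y)+bD(y,x)\big). \tag{2.2}$$

*In particular,*

$$\|\nabla f(y)-\nabla f(x)\|^2\le L\big(AD(x,y)+A^{-2}D(y,x)\big),\qquad A\ge5. \tag{2.3}$$

*Proof.* Let $Q\subset C$ be a polytope containing $x$ and $y$, and let $W=\operatorname{span}(Q-Q)$. On the relative interior of $Q$, the gradient of $f$ is $P_W\nabla f$. Lemma 2.1 and continuity give (2.1) with $P_W\nabla f$ on the left. The subspaces $W$ form a directed family whose union is dense in $V$, so (2.1) follows.

Put $d=y-x$ and $\gamma(u)=\nabla f(x+ud)$ for $0\le u\le1$. The curve $\gamma$ is Lipschitzian, and (2.1) gives $\|\gamma'\|^2\le L\langle\gamma',d\rangle$ almost everywhere. Also,

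$$D(x,y)=\int_0^1u\langle\gamma',d\rangle\,du,\qquad D(y,x)=\int_0^1(1-u)\langle\gamma',d\rangle\,du.$$

With $w(u)=au+b(1-u)$, the Cauchy–Schwarz inequality yields

$$\|\gamma(1)-\gamma(0)\|^2\le\int_0^1\frac{du}{w}\int_0^1w\|\gamma'\|^2du\le\frac{\log(a/b)}{a-b}\,L\big(aD(x,y)+bD(y,x)\big).$$

This is (2.2). For (2.3), take $a=A$ and $b=A^{-2}$, and note that $A-A^{-2}\ge3\log A$ when $A\ge5$. □

**Example 2.3.** For $M\ge1$ and $r>1$, let

$$f(\xi,\eta)=\tfrac12\eta^2-(1+\eta)\log\xi,\qquad C=[M,rM]\times[0,1].$$

The Hessian has determinant $\eta/\xi^2\ge0$ and positive trace at most $1+2/M^2$. So our hypothesis holds with $L=1+2/M^2\le3$. At $x=(M,0)$ and $y=(rM,0)$,

$$D(x,y)=\log r-1+\frac1r,\quad D(y,x)=r-1-\log r,\quad\|\nabla f(y)-\nabla f(x)\|\ge\log r.$$

Thus (1.2) can hold on $C$ with a constant $L'$ only if $L'\ge\frac12\log r$. The same bound applies to the Lipschitz constant of the gradient of any differentiable convex extension to $\mathbb R^2$. Taking $a=r$, $b=1$ and $M\to\infty$ also shows that the coefficient in (2.2) is best possible.

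For the rest of this section let $L=1$. A *state* is a pair $X=(x,s)$ with $x\in C$ and $s\in\partial\varphi(x)$. The vector $G=G(X)=\nabla f(x)+s$ is then a subgradient of $F$ at $x$. A *step of size* $h>0$ produces the state $X^+=(x^+,s^+)$, where

$$x^+=K_h(x-h\nabla f(x)),\qquad v=\frac{x-x^+}{h},\qquad s^+=v-\nabla f(x).$$

For $t\in\mathbb R$ and $z\in C$, put

$$\Phi_t(X;z)=t\big(F(x)-F(z)\big)+\frac12\|x-z\|^2+\frac{t^2}2\|G\|^2.$$

For $t\ge0$ this is the classical Lyapunov function of the subgradient flow. We shall also use negative $t$.

**Lemma 2.4.** *For a step of size $h$, write $\Delta g=\nabla f(x^+)-\nabla f(x)$, $\Delta s=s^+-s$, $D^-=D(x,x^+)$ and $D^+=D(x^+,x)$.*

(a) *If $t'=t+h$ and $tt'\ge0$, then for every $z\in C$,*

$$\Phi_{t'}(X^+;z)-\Phi_t(X;z)\le\frac{t'^2}2\|\Delta g\|^2-\frac{t^2}2\|\Delta s\|^2-\frac{t'^2}hD^--\frac{tt'}hD^+-hD(z,x). \tag{2.4}$$

(b) *We have $\|x^+-x\|\le h\|G\|$, $\|G^+\|\le(1+h)\|G\|$ and $F(x^+)\le F(x)+\frac12h^2\|G\|^2$. If $h\le1$, then $\|G^+\|\le\|G\|$ and $F(x^+)\le F(x)$.*

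(c) *Let $x^*$ minimize $F$. A step of size $1$ from any point $x\in C$ gives $\Phi_1(X^+;x^*)\le\frac52\|x-x^*\|^2$.*

*Proof.* The numbers

$$\sigma=\varphi(x^+)-\varphi(x)-\langle s,x^+-x\rangle,\qquad\sigma^+=\varphi(x)-\varphi(x^+)-\langle s^+,x-x^+\rangle$$

are nonnegative. Since $v=\nabla f(x)+s^+$, we have $\langle v,x^+-z\rangle\ge F(x^+)-F(z)-D^++D(z,x)$. Using $x=x^++hv$, $G^+=v+\Delta g$ and $G=v-\Delta s$, we obtain

$$h\big(F(x^+)-F(z)\big)+\tfrac12\|x^+-z\|^2-\tfrac12\|x-z\|^2\le hD^+-hD(z,x)-\tfrac{h^2}2\|v\|^2, \tag{2.5}$$

$$F(x^+)-F(x)=D^+-\sigma^+-h\|v\|^2, \tag{2.6}$$

$$\|G^+\|^2=\|v\|^2-\tfrac2h(D^++D^-)+\|\Delta g\|^2, \tag{2.7}$$

$$\|G\|^2=\|v\|^2+\tfrac2h(\sigma+\sigma^+)+\|\Delta s\|^2. \tag{2.8}$$

Add these relations with the weights $1$, $t$, $t'^2/2$ and $-t^2/2$. The terms in $\|v\|^2$ cancel. What remains is (2.4) with the additional nonpositive term $-(tt'\sigma^++t^2\sigma)/h$ on the right. This proves (a).

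By (2.8), $\|v\|\le\|G\|$. Moreover, $\|\Delta g\|\le h\|v\|$ and $D^+\le\frac12h^2\|v\|^2$. If $h\le1$, then (2.1) and (2.7) give $\|G^+\|\le\|v\|$. Together with (2.6), these facts prove (b).

Relations (2.5) and (2.7) do not involve $s$, so they hold for any $x\in C$. With $h=1$ and $z=x^*$, the first gives

$$F(x^+)-F(x^*)+\tfrac12\|x^+-x^*\|^2\le\tfrac12\|x-x^*\|^2.$$

The second then gives $\|G^+\|\le\|x-x^+\|\le2\|x-x^*\|$, and (c) follows. □

A *run* of a list $\mathbf h=(h_0,\dots,h_{n-1})$ of positive numbers is a sequence of states $X_0,\dots,X_n$ obtained by taking these steps from an arbitrary state $X_0$. We say that $\mathbf h$ *leads from $t$ to $t'$ with margin $\varepsilon\ge0$* if $t'=t+\sum h_i$ and every run satisfies

$$\Phi_{t'}(X_n;z)+\varepsilon\sum_{i=0}^{n-1}D(x_i,x_{i+1})\le\Phi_t(X_0;z),\qquad\forall z\in C.$$

If one list leads from $t$ to $t'$ and another from $t'$ to $t''$, their concatenation leads from $t$ to $t''$ with the smaller margin.

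For $t\ge T>0$, let $\mu(t,T)$ be the unique solution $\mu\in(0,T)$ of

$$2\mu^2=(t-\mu)(T-\mu). \tag{2.9}$$

In particular, $\mu(T,T)=T/\rho$. Up to a shift by $1$, this is the joining step of Grimmer, Shu and Wang [7] and of Zhang and Jiang [14]. Step 3 of the next proof is a form of the recursive gluing in [1, 7, 14]. Steps 1 and 2 make it work without (1.2).

**Lemma 2.5.** *Let $T\ge1$ and $0<\tau\le2^{-10}T^{-6}$. Suppose that all entries of $\mathbf h$ are at least $\tau$ and that $\mathbf h$ leads from $\tau$ to $T$ with margin $\tau$. Let $t\ge T$ and $\mu=\mu(t,T)$. Then $(\mu,\tau,\mathbf h)$ leads from $t$ to $t+\mu+T$ with margin $\tau$.*

*Proof.* Denote a run of $(\mu,\tau,\mathbf h)$ by $X_{-2},X_{-1},X_0,\dots,X_n$. Write $g_i=\nabla f(x_i)$, $\Delta g_i=g_{i+1}-g_i$ and $\Delta s_i=s_{i+1}-s_i$, and put

$$e=g_0-g_{-1},\qquad\omega=\sum_{i=0}^{n-1}\big(\|\Delta g_i\|+\|\Delta s_i\|\big).$$

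By hypothesis,

$$\Gamma(z):=\Phi_\tau(X_0;z)-\Phi_T(X_n;z)\ge\tau\sum_{i=0}^{n-1}D(x_i,x_{i+1})\ge0. \tag{2.10}$$

**Step 1.** We show that $2\tau^4\omega^2\le\Gamma(z)$ for all $z\in C$.

Let $t_i=\tau+h_0+\dots+h_{i-1}$, so that $(i+1)\tau\le t_i\le T$. Apply (2.3) with $A=T/\sqrt\tau$. Since $\tau\le t_it_{i+1}/h_i$, we get

$$t_{i+1}^2\|\Delta g_i\|^2\le\frac{T^3}{\sqrt\tau}D(x_i,x_{i+1})+\frac{t_it_{i+1}}{h_i}D(x_{i+1},x_i).$$

Hence (2.4) gives

$$\frac{t_i^2}2\big(\|\Delta g_i\|^2+\|\Delta s_i\|^2\big)\le\Phi_{t_i}(X_i;z)-\Phi_{t_{i+1}}(X_{i+1};z)+\frac{T^3}{\sqrt\tau}D(x_i,x_{i+1}).$$

Summing and using (2.10), we find

$$\sum_{i=0}^{n-1}t_i^2\big(\|\Delta g_i\|^2+\|\Delta s_i\|^2\big)\le2\big(1+T^3\tau^{-3/2}\big)\Gamma(z).$$

As $\sum_i2t_i^{-2}\le4\tau^{-2}$, the Cauchy–Schwarz inequality yields

$$2\tau^4\omega^2\le16\big(\tau^2+T^3\sqrt\tau\big)\Gamma(z)\le16(2^{-20}+2^{-5})\Gamma(z)\le\Gamma(z).$$

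**Step 2.** We show that

$$\tfrac32\tau^2\|e\|^2\le\tau D(x_n,x_{-1})+\Gamma(x_n). \tag{2.11}$$

Since $G_0=(x_{-1}-x_0)/\tau+e$, inequality (2.1) gives $-\langle e,G_0\rangle\ge(\tau^{-1}-1)\|e\|^2$. Furthermore,

$$x_n-x_0=-\sum_{i=0}^{n-1}h_i(g_i+s_{i+1}),\qquad\|g_i+s_{i+1}-G_0\|\le\omega.$$

It follows that

$$\begin{aligned}
D(x_n,x_{-1})&=D(x_n,x_0)+D(x_0,x_{-1})+\langle e,x_n-x_0\rangle\\
&\ge(T-\tau)\big[(\tau^{-1}-1)\|e\|^2-\omega\|e\|\big].
\end{aligned}$$

Now use $T-\tau\ge\frac12$, $\tau\le\frac18$ and $\omega\|e\|\le\frac1{2\tau}\|e\|^2+\frac\tau2\omega^2$ to obtain

$$\frac3{8\tau}\|e\|^2\le2D(x_n,x_{-1})+\frac\tau2\omega^2.$$

Multiply by $4\tau^3$. Since $8\tau^3\le\tau$, Step 1 gives (2.11).

**Step 3.** We prove the assertion.

Put $E(z)=\Phi_T(X_n;z)-\Phi_{-\mu}(X_{-2};z)$. Apply (2.4) to the first step with the times $-\mu$ and $0$, and to the second step with the times $0$ and $\tau$. This gives

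$$E(z)\le\frac{\tau^2}2\|e\|^2-\tau D(x_{-1},x_0)-\tau D(z,x_{-1})-\Gamma(z). \tag{2.12}$$

From the definition of $\Phi$,

$$E(x_{-2})+E(x_n)=(T-\mu)\big(F(x_n)-F(x_{-2})\big)+T^2\|G_n\|^2-\mu^2\|G_{-2}\|^2.$$

Let $t'=t+\mu+T$ and $\theta=(t+\mu)/(T-\mu)\ge1$. Equation (2.9) implies $2\theta\mu^2=t^2-\mu^2$ and $2\theta T^2=t'^2-T^2$. Therefore

$$\Phi_{t'}(X_n;z)-\Phi_t(X_{-2};z)=E(z)+\theta E(x_{-2})+\theta E(x_n).$$

By (2.12), after discarding some nonpositive terms, the right side is at most

$$\frac{1+2\theta}2\tau^2\|e\|^2-\theta\big[\tau D(x_n,x_{-1})+\Gamma(x_n)\big]-\tau D(x_{-2},x_{-1})-\tau D(x_{-1},x_0)-\Gamma(z).$$

Since $1+2\theta\le3\theta$, the first two terms have a nonpositive sum by (2.11). By (2.10), the remaining terms add up to at most $-\tau\sum_{i=-2}^{n-1}D(x_i,x_{i+1})$. □

## 3. Main results

The following assumptions are in force in this section:

- $C$ is a nonempty closed convex subset of $H$, possibly with empty interior;
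- $f:C\to\mathbb R$ is convex with an $L$-Lipschitzian gradient on $C$, in the sense of Section 2;
- $\varphi:C\to\mathbb R$ is convex and lower semicontinuous;
- the solution set $S$ of (1.3) is nonempty, and $F^*=\min_CF$;
- $x_0\in C$ and $R=d(x_0,S)$.

For $k\ge0$, put $\tau_k=2^{-10-8k}$ and define lists recursively by

$$\mathbf r_k=(\tau_k,2\tau_k,4\tau_k,\dots,\tfrac12),\qquad\mathbf h_k=(\mathbf r_k,\mathbf b_0,\dots,\mathbf b_{k-1}),\qquad\mathbf b_k=(\rho^{k-1},\tau_k,\mathbf h_k),$$

where $\mathbf h_0=\mathbf r_0$. The length $\ell_k$ of $\mathbf b_k$ satisfies $\ell_k=12+8k+\sum_{j<k}\ell_j$. Hence

$$\ell_k=20\cdot2^k-8,\qquad N_k:=1+\sum_{j<k}\ell_j=20\cdot2^k-8k-19.$$

Our first algorithm is for a prescribed number $N\ge1$ of steps. Take the largest $k$ with $N_k\le N$, and set

$$(\lambda_0,\dots,\lambda_{N-1})=\frac1L\,(1,\mathbf b_0,\dots,\mathbf b_{k-1},\underbrace{1,\dots,1}_{N-N_k}). \tag{3.1}$$

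**Theorem 3.1.** *Let $x_1,\dots,x_N$ be generated by (1.4) with the steps (3.1). Then*

$$F(x_N)-F^*\le\frac{140\,LR^2}{N^p},\qquad\operatorname{res}(x_N)\le\frac{250\,LR}{N^p}.$$

*Proof.* After dividing $f$ and $\varphi$ by $L$, we may assume that $L=1$.

**Step 1.** We show that $\mathbf r_j$ leads from $\tau_j$ to $1$ with margin $\tau_j$, for every $j\ge0$.

Each step of $\mathbf r_j$ has a size $h\in[\tau_j,\frac12]$ and goes from time $h$ to time $2h$. By (2.4) and (2.1), the corresponding increment of $\Phi$ is at most

$$2h^2\|\Delta g\|^2-4hD^--2hD^+\le-hD^-\le-\tau_jD^-.$$

**Step 2.** We show that $\mathbf h_j$ leads from $\tau_j$ to $\rho^j$ and that $\mathbf b_j$ leads from $\rho^j$ to $\rho^{j+1}$, both with margin $\tau_j$.

Assume this for all smaller indices. Step 1 and concatenation give the claim for $\mathbf h_j$. All entries of $\mathbf h_j$ are at least $\tau_j$, and $\tau_j\le2^{-10}\rho^{-6j}$ because $\rho^6<2^8$. So Lemma 2.5 applies with $t=T=\rho^j$. Here $\mu=\rho^{j-1}$ and $t+\mu+T=\rho^{j+1}$, which proves the claim for $\mathbf b_j$.

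**Step 3.** We derive the estimates.

Let $x^*=P_Sx_0$. Every state satisfies $F(x)-F^*\le\|G\|\,\|x-x^*\|$, and therefore $\Phi_t(X;x^*)\ge2t(F(x)-F^*)$ for $t>0$. Consequently,

$$\Phi_t(X;x^*)\le\tfrac52R^2\quad\Longrightarrow\quad F(x)-F^*\le\frac{5R^2}{4t},\quad\|G\|\le\frac{\sqrt5\,R}t. \tag{3.2}$$

By Lemma 2.4(c) and Step 2, the premise holds for $X=X_{N_k}$ and $t=\rho^k$. By Lemma 2.4(b), the final unit steps increase neither $F$ nor $\|G\|$. Finally, $N<N_{k+1}<40\cdot2^k$, so that $\rho^{-k}<40^pN^{-p}<109N^{-p}$. Both estimates follow. □

The usual restarting argument gives the following consequence.

**Corollary 3.2.** *Suppose in addition that $F(x)-F^*\ge\frac\alpha2d(x,S)^2$ on $C$, where $0<\alpha\le L$. Repeat the steps (3.1) periodically with $N=\lceil(1120L/\alpha)^{1/p}\rceil$. Then $d(x_{mN},S)\le2^{-m}R$ for all $m\ge0$. Thus, for $0<\varepsilon\le\frac12$, the distance to $S$ is reduced by the factor $\varepsilon$ in $O((L/\alpha)^{1/p}\log(1/\varepsilon))$ steps.*

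*Proof.* Theorem 3.1 gives $d(x_N,S)^2\le280(L/\alpha)N^{-p}R^2\le R^2/4$. Apply this to each period. □

Our second algorithm needs no stopping time in advance. It repeats blocks of slowly increasing length, following the idea of [15]. Put $t_0=1$. Given $t_m$, let $k(m)$ be the largest integer $k\ge0$ with $\rho^{2k}\le t_m$, and define

$$\mu_m=\mu(t_m,\rho^{k(m)}),\qquad\mathbf c_m=(\mu_m,\tau_{k(m)},\mathbf h_{k(m)}),\qquad t_{m+1}=t_m+\mu_m+\rho^{k(m)}.$$

The step sizes are

$$(\lambda_0,\lambda_1,\dots)=\frac1L\,(1,\mathbf c_0,\mathbf c_1,\dots). \tag{3.3}$$

**Theorem 3.3.** *Let $\{x_n\}$ be generated by (1.4) with the steps (3.3). Then*

$$F(x_n)-F^*\le\frac{3100\,LR^2}{n^q},\qquad\forall n\ge1,$$

*and $\{x_n\}$ converges weakly to a point of $S$.*

*Proof.* Again let $L=1$.

**Step 1.** We bound the iterates inside a block. Consider a run of $(\mu,\tau_k,\mathbf h_k)$ from a state $X=(x,s)$, where $0<\mu\le\rho^k$, and put $a=\rho^k\|G(X)\|$. We show that every point $y$ of the run satisfies

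$$\|y-x\|\le5a,\qquad F(y)\le F(x)+2a^2. \tag{3.4}$$

The steps in $(\tau_k,\mathbf r_k)$ have sum $1$. Hence, by Lemma 2.4(b), all points up to the end of $\mathbf r_k$ satisfy

$$\|y-x\|\le\mu\|G\|+(1+\mu)\|G\|\le3a,\qquad F(y)\le F(x)+\tfrac12a^2. \tag{3.5}$$

Every later point belongs to one of the blocks $\mathbf b_0,\dots,\mathbf b_{k-1}$ which follow $\mathbf r_k$. Let $Y_j$ be the state at the start of $\mathbf b_j$, let $y_j$ be its point, and put $a_j=\rho^j\|G(Y_j)\|$.

The first step of the run moves $x$ by at most $\mu\|G\|$. During the second step the gradient changes by at most $\tau_k(1+\mu)\|G\|\le2\tau_ka$. Apply (2.4) to the second step with the times $0$ and $\tau_k$ and with $z=x$. Together with Steps 1 and 2 of the proof of Theorem 3.1, this gives

$$2\Phi_{\rho^j}(Y_j;x)\le\mu^2\|G\|^2+4\tau_k^4a^2. \tag{3.6}$$

Let $u=\rho^j\|G\|\le a/\rho$. Since $F(y_j)-F(x)\ge-\|G\|\,\|y_j-x\|$, it follows that

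$$(\|y_j-x\|-u)^2+a_j^2\le\big(\mu^2\rho^{-2k}+\rho^{-2}+4\tau_k^4\big)a^2\le c^2a^2.$$

Here we may take $c=1.1$ in general, and $c=0.6$ if $\mu=\rho^{k-1}$. From this inequality and (3.6),

$$a_j\le ca,\qquad\|y_j-x\|\le(c+0.42)a,\qquad F(y_j)\le F(x)+\tfrac12c^2a^2. \tag{3.7}$$

First let $\mu=\rho^{k-1}$, so that the list is $\mathbf b_k$. We claim that $\|y-x\|\le3a$ and $F(y)\le F(x)+a^2$ throughout the run. This follows by induction on $k$ from (3.5) and (3.7), since for a point $y$ in $\mathbf b_j$,

$$\|y-x\|\le1.02a+3a_j\le3a,\qquad F(y)-F(x)\le0.18a^2+a_j^2\le a^2.$$

For general $\mu$, this claim and (3.7) with $c=1.1$ give $\|y-x\|\le1.52a+3.3a$ and $F(y)-F(x)\le0.605a^2+1.21a^2$ for $y$ in $\mathbf b_j$. With (3.5), this proves (3.4).

**Step 2.** We bound the error in terms of $t_m$.

Let $Z_m$ be the state at the start of $\mathbf c_m$, and let $z_m$ be its point. By Lemma 2.5, $\mathbf c_m$ leads from $t_m$ to $t_{m+1}$. Hence $\Phi_{t_m}(Z_m;z)$ is nonincreasing in $m$ for every $z\in C$.

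By Lemma 2.4(c), implication (3.2) applies to $Z_m$ with $t=t_m$. In particular, $\rho^{k(m)}\|G(Z_m)\|\le R\sqrt{5/t_m}$. By (3.4), every point $x_n$ of the run of $\mathbf c_m$ satisfies

$$F(x_n)-F^*\le\frac{45R^2}{4t_m},\qquad\|x_n-z_m\|\le\frac{5\sqrt5\,R}{\sqrt{t_m}}. \tag{3.8}$$

**Step 3.** We show that $t_m\ge(n/150)^q$ for such $n$.

If $k(i)=j$, then $t_i\in[\rho^{2j},\rho^{2j+2})$ and $t_{i+1}-t_i>\rho^j$. So there are at most $(\rho^2-1)\rho^j+1\le\rho^{j+2}$ such indices $i$, and each contributes $\ell_j$ steps. With $k=k(m)$, we obtain

$$n\le1+\sum_{j=0}^k\rho^{j+2}\ell_j\le20\rho^2\sum_{j=0}^k(2\rho)^j\le150(2\rho)^k.$$

Since $(2\rho)^q=\rho^2$, this gives $(n/150)^q\le\rho^{2k}\le t_m$. As $150^q<274$, the asserted rate follows from (3.8).

**Step 4.** We show that $\{x_n\}$ converges weakly to a point of $S$.

By Step 2, $\{z_m\}$ is bounded and $F(z_m)\to F^*$. Since $F$ is weakly lower semicontinuous on the weakly closed set $C$, all weak cluster points of $\{z_m\}$ lie in $S$. Let $w$ and $w'$ be two of them. The sequences $\Phi_{t_m}(Z_m;w)$ and $\Phi_{t_m}(Z_m;w')$ are nonnegative and nonincreasing. Hence their difference

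$$\langle z_m,w'-w\rangle+\tfrac12\big(\|w\|^2-\|w'\|^2\big)$$

converges. It follows that $\langle w,w'-w\rangle=\langle w',w'-w\rangle$, that is, $w=w'$. So $z_m\rightharpoonup w$. Since $t_m\to\infty$, (3.8) gives $x_n\rightharpoonup w$. □

**Remark 3.4.** Jeong and Hong [8, Theorem 1.1] proved the following lower bound, with an absolute constant $c>0$. For every list of $N$ predetermined steps, there are a dimension $d$, a convex function on $\mathbb R^d$ with an $L$-Lipschitzian gradient and a minimizer $x^*$, and a point $x_0\ne x^*$, such that gradient descent gives

$$f(x_N)-f(x^*)\ge cL\|x_0-x^*\|^2N^{-p}.$$

These problems satisfy our assumptions with $C=\mathbb R^d$ and $\varphi=0$. So the best dimension-free bound on the objective error of the GPA with predetermined steps has the exact order $LR^2N^{-p}$, whether $f$ is given on the whole space or only on $C$.

**Remark 3.5.** 1) The results compare with earlier work as follows.

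(a) Theorem 3.1 and Corollary 3.2 reach the orders obtained in [4] without assuming that $f$ is convex and smooth on the whole space. By Example 2.3, they cannot be deduced from [4] by extending $f$.

(b) Theorem 3.3 carries the rate of [15] over to constrained and composite problems. Such an extension was suggested as plausible in [4, Section 1.3]. To our knowledge it is new even when $f$ is given on all of $H$.

2) Our constants have not been optimized and are much larger than those in [4]. We do not decide whether the unmodified silver steps of [1, 4] keep their rate when $f$ is given only on $C$.

3) The optimality in Remark 3.4 concerns the iteration (1.4) with predetermined steps. Methods that use auxiliary sequences in $C$ attain the order $N^{-2}$; see [2].
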